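# Accurate splits and greedy decision trees in input-sparsity time with any number of classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy decision tree learners repeatedly search for the split with the largest information gain or Gini gain. Tatti showed that in a sparse data stream this search can be approximated without visiting every feature, provided that the features and the labels are binary, and left the case of more labels open. We solve this case, also allowing numerical features and deletions, and with an error that vanishes as the data grows. If there are $n$ points and the best gain is $g$, we maintain a split with gain at least $g-\varepsilon\sqrt{g/n}$ in $\tilde O(\varepsilon^{-2}(1+m))$ amortized time, where $m$ bounds the number of nonzeros in a point. The bound holds for any number of features and classes. We then grow a complete tree with this guarantee at every node in time near-linear in the input size, whatever the depth of the tree. Finally, we show that improving the exponent of $\varepsilon$ in the update time, or growing the exact greedy tree in truly subquadratic time, would give a truly subquadratic algorithm for orthogonal vectors.

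## 1 Introduction

Decision trees are usually trained greedily: each node takes the split that reduces the entropy or the Gini index the most [3, 12]. A streaming learner has to know this split after every change to the data. Finding it directly means evaluating every threshold of every feature, and each evaluation sums over the classes.

Tatti [16] showed how to avoid most of this work for sparse binary features and two classes. His algorithms handle insertions and approximate the smallest conditional impurity within a factor of $1+\alpha$. He notes that more classes seem to require a different approach.

There is also the question of accuracy. A streaming learner decides whether to split by comparing gains against a tolerance of order $n^{-1/2}$ [8, 14]. A fixed $\alpha$ is eventually too coarse for this test, and it permits a split with no gain at all when the best gain is small. Taking $\alpha\approx n^{-1/2}$ puts $\sqrt n$ into the running time bound.

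In this paper we call a split *$\varepsilon$-accurate* if its gain is at least $g-\varepsilon\sqrt{g/n}$, where $g$ is the best gain. The error is always at most $\varepsilon/\sqrt n$. Such a split also achieves a $1-\varepsilon$ fraction of the best gain as soon as $g\ge 1/n$. We prove three results, each for both entropy and Gini index.

First, an $\varepsilon$-accurate split can be maintained under insertions and deletions in $\tilde O(\varepsilon^{-2}(1+m))$ amortized time, for numerical features and any number of classes (Theorems 5.3 and 6.1). The algorithm is randomized for entropy and deterministic for Gini index.

Second, a tree whose splits are all $\varepsilon$-accurate can be grown in $\tilde O(\varepsilon^{-2}(n+\mathrm{nnz}))$ time, where $\mathrm{nnz}$ is the total number of nonzeros (Theorem 7.1). The standard algorithm pays an additional factor equal to the depth, which can be linear in $n$.

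Third, we give two reductions from orthogonal vectors (Section 8). If that problem needs essentially quadratic time, then so does the exact greedy tree with many classes, and the factor $\varepsilon^{-2}$ in our update time is essentially optimal.

The idea is to write the gain as a sum with one term per label, and to balance resolution against staleness. Suppose that a label has about $w$ points near a threshold. To know the square root of its term within $\eta$, we need its count only within $\eta\sqrt w$. So we evaluate the term at about $\sqrt w/\eta$ thresholds, and the result stays valid for about $\eta\sqrt w$ updates. The cost per update is $\eta^{-2}$, whatever $w$ is.

For entropy, the errors of many labels add up. We correct them by following a random $4^{-q}$ fraction of the labels at a precision that is $2^q$ times finer. Every level $q$ then has the same cost bound and the same variance bound.

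## 2 Related work

The closest work is by Tatti [16], who obtains amortized time $O(\alpha^{-1}(1+m\log d)\log\log n)$ for entropy and $O(\alpha^{-1}+m\log d)$ for Gini index, where $d$ is the number of features. His algorithms do not store the points and have far fewer logarithmic factors than ours. His guarantee is the stronger one when the best split is almost pure.

Bressan, Damay and Sozio [4] and Bressan and Sozio [5] maintain a whole tree whose gains are within an additive $\alpha$ of optimal, using $d\cdot\mathrm{poly}(\alpha^{-1},\log n)$ time per update. We borrow their principle that a gain need not be recomputed until enough updates have occurred, and apply it to individual terms. Ta and Vu [15] study the memory needed to find splits in insertion-only streams.

In the batch setting, the standard algorithm takes time quadratic in $n$ in the worst case [11, Theorem 5.5]. Sparsity-aware versions make one pass over the nonzeros per level of the tree [7]. For categorical features and binary labels, [4] obtains $O(nd\log n)$ time by processing only the smaller side of each split. We use this device in Section 7.

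Our estimator for entropy is an instance of multilevel Monte Carlo [10, 13], and is close in spirit to precision sampling [2]. Truncating the summands is a standard way to handle heavy tails; see for example [6].

## 3 Preliminary notation

The data is a multiset $D$ of $n$ pairs $(x,y)$, where $x\in\mathbb R^d$ is given as a list of its nonzeros and $y$ is a label. An *update* inserts or deletes one pair. A *split* separates the points with $x_j\ge t$ from the rest. We identify a split with either of its sides $A$.

Let $c_y$ and $a_y$ be the numbers of points with label $y$ in $D$ and in $A$. Write $s=|A|$ and $\theta=s/n$. The *score* $S(A)$ is $n$ times the gain. For entropy it equals

$$S(A)=\sum_y f(a_y,c_y,\theta),\qquad f(a,c,\theta)=a\ln\frac{a}{\theta c}+(c-a)\ln\frac{c-a}{(1-\theta)c},\tag{1}$$

and for Gini index it equals

$$S(A)=\sum_y\frac{(a_y-\theta c_y)^2}{s(1-\theta)}.\tag{2}$$

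We use $0\ln 0=0$. If one side is empty, the split is *trivial* and all its terms are 0. Let $S^*\le n$ be the largest score. A split is $\varepsilon$-accurate exactly when

$$S(A)\ge S^*-\varepsilon\sqrt{S^*}.$$

With $\lambda=\theta c$, we will use the bounds

$$\frac{(a-\lambda)^2}{2\max(a,\lambda)}\le f(a,c,\theta)\le\frac{(a-\lambda)^2}{\lambda}+\frac{(a-\lambda)^2}{c-\lambda}.\tag{3}$$

To see these, write $f=\phi(a,\lambda)+\phi(c-a,c-\lambda)$, where $\phi(a,\lambda)=a\ln(a/\lambda)-a+\lambda\ge0$. The lower bound follows from Taylor's theorem at $a=\lambda$, since $\partial_a^2\phi=1/a$. The upper bound follows from $\ln z\le z-1$.

Let $N$ be a sufficiently large power of two that bounds the number of updates plus the total number of nonzeros. Let $L=\log_2N$, and let $\tilde O$ hide powers of $L$. We rename the labels in order of appearance, so that they lie in $\{0,\dots,N-1\}$. We assume $1/N\le\varepsilon\le1$. Arithmetic operations, square roots and logarithms take unit time.

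## 4 Tracking the contribution of a label

In this section we build a deterministic structure that follows the terms of (1) or (2) separately.

**Phases and chains.** A *phase* that starts with $n_0$ points lasts $\lfloor n_0/10\rfloor$ updates, after which everything is built again. Thus $0.9n_0\le n\le1.1n_0$. If $n_0<10$, we test every split, report the smaller side of the best one, and start a new phase after one update.

A feature is *dense* if it has at least $n_0/4$ nonzeros when the phase starts. Each feature $j$ gives two *chains*, which are sets of points with keys, stored in search trees.

- If $j$ is dense, both chains contain all the points, with keys $x_j$ and $-x_j$ respectively.
- Otherwise, one chain contains the points with $x_j>0$ and the other the points with $x_j<0$. The key is $|x_j|$.

The *prefix* $A_t$ of a chain consists of its points with key at least $t$. Every prefix is a side of a split. A prefix is a *candidate* if $1\le|A_t|\le0.55n_0$, in which case $\theta\le0.62$.

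Every nontrivial split has a side that is a candidate. For a dense feature, take the smaller side. For any other feature, take the side that does not contain the zeros.

**Blocks.** Each chain has a *block* for every power of two $\sigma\le n_0$. The block is responsible for the candidates with $\sigma\le s<2\sigma$. It is replaced by a new block as soon as its chain has received more than $\sigma/4$ updates since the block was created.

When a block is created, let $t_0$ be the key of the $3\sigma$-th point of the chain in decreasing order, or $-\infty$ if the chain is shorter. The *head* $H$ is the current set of points of the chain with key above $t_0$. If $|H|<\sigma/2$ at creation, the block is *idle* and only counts updates. Otherwise it is *active*. A feature that first appears during a phase starts with empty chains and idle blocks.

**Groups.** A label is *seen* by an active block if it has occurred in $H$ during the life of the block. The *groups* of the block are the seen labels, as singletons, and the maximal dyadic intervals of labels that contain no seen label. When a new label is seen, its group is replaced by at most $L+1$ new groups.

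For a group $v$, let $a_v$, $h_v$ and $c_v$ count the points with a label in $v$ in $A$, $H$ and $D$. Let $e_v=(\sum_{y\in v}c_y^2)^{1/2}$. We maintain $c_v$ and $e_v$ for all dyadic intervals, storing only the nonzero values.

**Proposition 4.1.** *We always have $|H|\le4\sigma$, and every candidate of a block is a subset of $H$. An idle block has no candidates. An active block creates $O(\sigma L)$ groups during its life. Every prefix $A\subseteq H$ satisfies $S(A)=\sum_vf_v(A)$, where*

$$f_v(A)=f(a_v,c_v,\theta)\qquad\text{or}\qquad f_v(A)=\frac{(a_v-\theta e_v)^2}{s(1-\theta)}$$

*for entropy and Gini index, respectively.*

*Proof.* The head starts with fewer than $3\sigma$ points and receives at most $\sigma/4$ updates. This bounds $|H|$ and the number of seen labels, and hence the number of groups.

If $t_0=-\infty$, then $H$ is the whole chain. Otherwise more than $2\sigma$ points have key at least $t_0$, and a prefix that is not inside $H$ contains all of them. The head of an idle block always has fewer than $\sigma$ points.

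A group that is not a singleton has $a_y=0$ for all its labels. Its terms in (1) are then linear in $c_y$, and its terms in (2) are linear in $c_y^2$. ∎

**Trackers.** A *tracker* with precision $\eta\in[N^{-4},1]$ for a group $v$ stores a step function $\tilde f_v(t)$ that approximates $f_v(A_t)$. It is first *refreshed* when the group is created. A refresh sets

$$\hat c=\begin{cases}c_v&\text{if }h_v>0,\\ \max(c_v,\eta^2n_0/\sigma)&\text{if }h_v=0,\end{cases}\qquad w=h_v+\frac{\sigma\hat c}{n_0},\qquad\delta=\frac{\eta}{100\sqrt w}.$$

Note that $w\ge\eta^2$, so $\delta\le1/100$.

In decreasing order of keys, the refresh *marks* the key of every $(\lfloor\delta\sigma\rfloor+1)$-th point of $H$. It also marks the key of every $(\lfloor\delta w\rfloor+1)$-th point among those in $H$ with a label in $v$. It then sets $\tilde f_v(t)=f_v(A_{t'})$, where $t'$ is the smallest mark with $t'\ge t$, or $+\infty$ if there is none. There are at most $5/\delta$ marks, so a refresh takes $\tilde O(1/\delta)$ time using rank queries.

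The tracker is refreshed again as soon as one of the following counts, taken since its last refresh, exceeds its allowance.

| Updates counted | Allowance |
|---|---|
| to $H$, with a label in $v$ | $\delta w$ |
| to $H$ | $\delta\sigma$ |
| to $D$, with a label in $v$ | $\delta\hat c$ |
| to $D$ | $\delta n_0$ |

The counters are shared between trackers. Each counter keeps a heap of deadlines, so an update visits only the trackers that must be refreshed.

From now on we drop the index $v$ when it is clear. Plain letters denote current values, and a tilde denotes the value used at the last refresh. The parameters $\hat c$, $w$ and $\delta$ are those of the last refresh.

**Proposition 4.2.** *Between updates we have $|\tilde h-h|\le\delta w$, $|\tilde c-c|\le\delta\hat c$ and $|\tilde e-e|\le\delta\hat c$. Moreover,*

$$w=\Theta(h+\sigma c/n_0+\eta^2)\qquad\text{and}\qquad\sum_vw_v=O(\sigma L).\tag{4}$$

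*If $A_t$ is a candidate of the block, then the values that define $\tilde f(t)$ satisfy*

$$|\tilde a-a|\le2\delta w,\qquad|\tilde s-s|\le2\delta s,\qquad|\tilde\theta-\theta|\le4\delta\theta,\qquad\tilde\theta\le2/3.$$

*Proof.* The first claims restate the allowances, since an update changes $e$ by at most 1. They show that $h+\sigma c/n_0$ is within $2\delta w$ of $\tilde h+\sigma\tilde c/n_0$, which lies between $w-\eta^2$ and $w$. Together with $w\ge\eta^2$, this gives the first part of (4). Summing over the $O(\sigma L)$ groups gives the second.

At the last refresh, $A_t\setminus A_{t'}$ was a run of consecutive points with no marked key. It therefore had at most $\delta\sigma$ points, and at most $\delta w$ points with a label in $v$. Later updates add at most the same errors again, and $\sigma\le s$. The bounds for $\tilde\theta$ follow since $|\tilde n-n|\le\delta n/0.9$ and $\theta\le0.62$. ∎

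Next we bound the cost. For an active block, let $X$ be the sum of $h_y/c_y$ over all updates to $D$ during its life. Here $y$ is the label of the update, the counts are taken just before the update, and $0/0=0$.

**Proposition 4.3.** *Running trackers with precision $\eta$ for all groups of a block takes $\tilde O(\eta^{-2}(\sigma+X))$ time in total.*

*Proof.* We bound the sum of $1/\delta$ over all refreshes. Suppose that a refresh is followed by another refresh of the same tracker. Then some allowance was exceeded in between. So the first refresh is paid for if we charge every counted update $1/\delta$ divided by the allowance. The four charges are $10^4\eta^{-2}$ times

$$1,\qquad w/\sigma,\qquad w/\hat c,\qquad w/n_0.$$

There are at most $\sigma/4$ updates to $H$ and at most $n_0$ updates to $D$. By (4), the first, second and fourth charges sum to $O(\eta^{-2}\sigma L)$ over all groups.

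The third charge applies to one group per update. We have $w\le h+\delta w+\sigma\hat c/n_0$ and $c\le1.01\hat c$. Also, $h>0$ only for a singleton group. Hence $w/\hat c=O(h_y/c_y+\sigma/n_0)$, and these charges sum to $O(\eta^{-2}(X+\sigma))$.

The last refresh of a tracker costs $1/\delta\le100w/\eta^2$. Over the last refreshes of all groups ever created, the values $\tilde h$ sum to at most $4\sigma$. The values $\tilde c$ sum to $O(Ln_0)$, because a label belongs to $O(L)$ of these groups. So the values $w$ sum to $O(\sigma L)$. ∎

**Proposition 4.4.** *If every point has at most $m$ nonzeros, then $\sigma+X$ sums to $\tilde O(mn_0)$ over the active blocks of a phase. If a phase contains only deletions, then every block has $X=O(\sigma L)$, and $\sigma$ sums to $\tilde O(\mathrm{nnz})$, where $\mathrm{nnz}$ is counted at the start of the phase.*

*Proof.* Let $M$ be the number of pairs of a point and a chain containing it during the phase. The initial active blocks of a chain have $\sigma$ at most twice its size. Every later block follows more than $\sigma/4$ updates to its chain. Hence $\sum\sigma=O(LM)$.

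In the first case there are at most $4m$ dense features, so a point lies in at most $9m$ chains and $M=O(mn_0)$. For one update, $h_y$ sums to at most $9m(L+1)c_y$ over all blocks. This bounds $\sum X$.

In the second case $M\le9\,\mathrm{nnz}$. The count $h_y$ never grows, and the deletions with label $y$ see distinct values of $c_y$. So $X\le4\sigma(1+\frac12+\dots+\frac1{n_0})$. ∎

**Finding the best candidate.** A block stores a sum of step functions in a search tree over the keys that have occurred in its head. Each key holds the jump of the sum at that key, and each node holds the total and the largest prefix sum of its subtree. Adding or removing a step function takes logarithmic time per step. The candidates form an interval of keys, so maximizing over them also takes logarithmic time.

The next two sections use these sums to give the candidates *priorities*. A heap holds the best priority of each block, and ties are broken by a fixed order.

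**Algorithm 1:** UPDATE$(x,y)$, inserts or deletes a point and returns a split.

1. Update $n$, and update $c_v$ and $e_v$ for the dyadic intervals containing $y$.
2. Update each chain containing $x$.
3. Replace the blocks of these chains that are too old. Update the heads and groups of the others.
4. Refresh the trackers that have exceeded an allowance.
5. Recompute the best priority of each block affected above.
6. Return the candidate with the largest priority, or the trivial split if there are no candidates.

Apart from building blocks and refreshing trackers, this takes $\tilde O(1)$ time, plus $\tilde O(1)$ time per chain containing $x$.

## 5 Accurate splits when using entropy

We start with the error of one tracker. For a candidate $A$ of a block and a group $v$, define $Z_v=\sqrt{f_v(A)+f_v(H)}$. Since $H$ is also a prefix,

$$\sum_vZ_v^2=S(A)+S(H)\le2S^*.\tag{5}$$

**Proposition 5.1.** *There is an absolute constant $\kappa\ge1$ such that every candidate $A=A_t$ satisfies*

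$$|\tilde f_v(t)-f_v(A)|\le\kappa L\eta(Z_v+\eta).$$

*Proof.* Write $\tilde f$, $f$ and $Z$ for these quantities. Suppose first that $\hat c\ne\tilde c$. Then $\tilde h=0$, $w=\eta^2$ and $\delta w<1$, so $a=\tilde a=0$. Hence $f=-c\ln(1-\theta)\le3\theta c=O(\eta^2)$. The same bound holds for $\tilde f$, which proves the claim.

Now assume that $\hat c=\tilde c$, so that $|c/\tilde c-1|\le\delta$. Keep $c$ fixed and define

$$F(a,\lambda)=f(a,c,\lambda/c),\qquad\lambda=\theta c,\qquad a'=\tilde ac/\tilde c,\qquad\lambda'=\tilde\theta c.$$

Then $f=F(a,\lambda)$ and $\tilde f=(\tilde c/c)F(a',\lambda')$. By Proposition 4.2, the numbers $a,a',\lambda,\lambda'$ are all $O(w)$, and

$$|a'-a|\le3\delta w,\qquad|\lambda'-\lambda|\le4\delta\lambda.$$

The partial derivatives are

$$\partial_aF=\ln\frac a\lambda-\ln\frac{c-a}{c-\lambda},\qquad\partial_\lambda F=\frac{\lambda-a}{\lambda}\cdot\frac c{c-\lambda}.\tag{6}$$

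We first prove a crude bound. With $\mathrm{ent}$ denoting binary entropy,

$$F(a,\lambda)=a\ln\frac1\theta+(c-a)\ln\frac1{1-\theta}-c\,\mathrm{ent}(a/c).$$

Since $\theta,\tilde\theta\in[1/N,2/3]$, this formula gives $F(a',\lambda')=O(Lw)$. So the factor $\tilde c/c$ causes an error of $O(L\delta w)$.

If two probabilities differ by $u$, their binary entropies differ by at most $\mathrm{ent}(u)\le u\ln(\mathrm e/u)$. As $\delta w\ge N^{-8}/100$, changing $a$ to $a'$ changes $F$ by $O(L\delta w)$. By (6), changing $\lambda$ to $\lambda'$ changes it by $O(\delta w)$. In total,

$$|\tilde f-f|=O(L\delta w)=O(L\eta\sqrt w).$$

This proves the claim if $\sqrt w\le\kappa_0(Z+\eta)$, where $\kappa_0$ is a large constant.

Assume then that $\sqrt w>\kappa_0(Z+\eta)$, and put $R=\sqrt w(Z+\eta)<w/\kappa_0$. Note that $\delta w\le R$. Let $\lambda_H=c|H|/n\le4\lambda$. The lower bound in (3), applied to $A$ and to $H$, gives

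$$|a-\lambda|=O(R)\qquad\text{and}\qquad|h-\lambda_H|=O(R).$$

Since $\sigma\tilde c/n_0\le2\lambda$, we get $w\le h+\delta w+2\lambda\le6\lambda+O(R)$. For large enough $\kappa_0$, this implies $\lambda\ge w/7$.

Consider a point $(a'',\lambda'')$ on the segment from $(a,\lambda)$ to $(a',\lambda')$. Both $\lambda''$ and $c-\lambda''\ge\lambda''/2$ are $\Omega(w)$. We also have $|a''-\lambda''|=O(R)$, which is less than half of each of them when $\kappa_0$ is large. So both derivatives in (6) are $O(R/w)$ on the segment. By (3), $F(a',\lambda')=O(R^2/w)=O(R)$. Therefore

$$|\tilde f-f|=O(\delta w\cdot R/w+\delta R)=O(\eta(Z+\eta)).\qquad∎$$

The additive $\eta^2$ would accumulate over the groups, so we remove it. Define

$$g_v(t)=\max\big(0,\ \tilde f_v(t)-2\kappa L\eta^2\big).$$

Then

$$|g_v(t)-f_v(A)|\le4\kappa L\eta Z_v.\tag{7}$$

If $Z_v>\eta$, this follows directly from Proposition 5.1. Otherwise the proposition gives $0\le g_v(t)\le f_v(A)\le Z_v^2\le\eta Z_v$.

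We can now define the estimator. Let

$$\beta=\varepsilon/10,\qquad\tau=20L,\qquad\eta_q=\frac{2^{-q}\beta}{400\kappa L^2}\quad\text{for }q=0,\dots,L.$$

Let $g_{v,q}$ be the function $g_v$ that a tracker with precision $\eta_q$ would give, and let $\Delta_{v,q}=g_{v,q}-g_{v,q-1}$. Trackers are deterministic, so these functions are determined by the updates whether or not we compute them.

Every group runs the tracker with precision $\eta_0$. When a group is created, we *select* each pair $(v,q)$ with $q\ge1$ independently with probability $4^{-q}$. For a selected pair we run the two trackers needed for $\Delta_{v,q}$.

For each *scale* $\Gamma=\beta,2\beta,4\beta,\dots$ up to $2\sqrt N$, the block maintains

$$\hat S_\Gamma(t)=\sum_vg_{v,0}(t)+\sum_{(v,q)\text{ selected}}\mathrm{clip}\big(4^q\Delta_{v,q}(t)\big),$$

where $\mathrm{clip}$ truncates to $[-b,b]$ with $b=\beta\Gamma/(4\tau)$.

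**Proposition 5.2.** *Fix a sequence of updates, a block, one of its current candidates $A_t$, and a scale $\Gamma$. With probability at least $1-N^{-20}$,*

$$|\hat S_\Gamma(t)-S(A_t)|\le\beta(\Gamma+S^*/\Gamma).\tag{8}$$

*Proof.* By (7), $|\Delta_{v,q}(t)|\le12\kappa L\eta_qZ_v$. Together with (5), this gives

$$V:=\sum_{v,q}4^q\Delta_{v,q}(t)^2\le288\kappa^2L^3\eta_0^2S^*.$$

Without clipping, the expectation of $\hat S_\Gamma(t)$ telescopes to $\sum_vg_{v,L}(t)$. There are at most $N$ groups. By (5), (7) and the Cauchy–Schwarz inequality, this sum differs from $S(A_t)$ by at most

$$4\kappa L\eta_L\sqrt{2NS^*}\le\beta\sqrt{S^*}\le\tfrac\beta2(\Gamma+S^*/\Gamma).$$

Clipping affects a summand only if $4^q|\Delta_{v,q}|>b$. It then changes its expectation by at most $|\Delta_{v,q}|\le4^q\Delta_{v,q}^2/b$. The total change is at most $V/b$.

The clipped summands are independent, each is within $b$ of its mean, and their variances sum to at most $V$. By Bernstein's inequality, their sum is within $\sqrt{2V\tau}+b\tau$ of its mean with probability at least $1-2\mathrm e^{-\tau}$. Finally,

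$$\frac Vb+\sqrt{2V\tau}+b\tau\le\frac{2V}b+2b\tau\le\frac{\beta S^*}{2\Gamma}+\frac{\beta\Gamma}2.\qquad∎$$

The best scale is about $\sqrt{S^*}$, which we do not know. We therefore give a candidate the priority

$$u(t)=\max_\Gamma\frac{\hat S_\Gamma(t)-\beta\Gamma}{1+\beta/\Gamma}.$$

A block finds its best priority with one maximization per scale.

**Theorem 5.3.** *Fix a sequence of insertions and deletions, starting from the empty set, in which every point has at most $m$ nonzeros. With probability at least $1-1/N$, UPDATE returns an $\varepsilon$-accurate split for information gain after every update. The expected amortized time is $\tilde O(\varepsilon^{-2}(1+m))$.*

*Proof.* There are $\tilde O(N^2)$ combinations of an update, a stored key and a scale. So (8) holds for all candidates at all times with the stated probability.

If $S^*\le\varepsilon^2$, every split is $\varepsilon$-accurate. Otherwise there is a scale $\Gamma\in[\sqrt{S^*},2\sqrt{S^*}]$. By (8), the priority $u^*$ of an optimal candidate satisfies

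$$S^*-u^*\le2\beta(\Gamma+S^*/\Gamma)\le5\beta\sqrt{S^*}.$$

Let the returned candidate $A$ have priority $u\ge u^*$, attained at a scale $\Gamma'\ge\beta$. By (8),

$$S^*-u\ge\frac{S^*-S(A)}{1+\beta/\Gamma'}\ge\frac{S^*-S(A)}2.$$

Hence $S^*-S(A)\le10\beta\sqrt{S^*}=\varepsilon\sqrt{S^*}$.

We turn to the running time. When a tracker is refreshed, we replace the affected summands in $O(L)$ sums. By (4), the two trackers of a selected pair have values of $\delta$ within a constant factor of each other, both before and after the update. So this work takes $\tilde O(1/\delta_{\rm old}+1/\delta_{\rm new})$ time and is covered by Proposition 4.3.

Level $q$ therefore costs a block $4^{-q}\,\tilde O(\eta_q^{-2}(\sigma+X))=\tilde O(\varepsilon^{-2}(\sigma+X))$ in expectation. By Proposition 4.4, a phase costs $\tilde O(\varepsilon^{-2}(1+m)n_0)$. We charge this to the $\Omega(n_0)$ updates of the preceding phase. ∎

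## 6 Accurate splits when using Gini index

For Gini index the errors of the groups are small enough that we need no sampling. Every group runs one tracker with precision $\eta=\varepsilon/(\kappa_1\sqrt L)$, where $\kappa_1$ is a large constant. The priority of a candidate is $\hat S(t)=\sum_v\tilde f_v(t)$.

**Theorem 6.1.** *Suppose that we start from the empty set and every point has at most $m$ nonzeros. Then UPDATE deterministically returns an $\varepsilon$-accurate split for Gini gain after every insertion or deletion, in $\tilde O(\varepsilon^{-2}(1+m))$ amortized time.*

*Proof.* For a candidate $A=A_t$ we have

$$\sqrt{f_v(A)}=\frac{|a-\theta e|}{\sqrt{s(1-\theta)}}.$$

Here $\theta=O(\sigma/n_0)$ and $e\le c\le1.01\hat c$. By Proposition 4.2, the numerator is $O(w)$ and differs from its stored version by $O(\delta w)$. The denominator is $\Theta(\sqrt\sigma)$ and differs from its stored version by a factor of $1\pm O(\delta)$. Thus

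$$\Big|\sqrt{\tilde f_v(t)}-\sqrt{f_v(A)}\Big|=O(\delta w/\sqrt\sigma)=O\big(\eta\sqrt{w/\sigma}\big).$$

The triangle inequality for the Euclidean norm and (4) now give

$$\Big|\sqrt{\hat S(t)}-\sqrt{S(A)}\Big|=O(\eta\sqrt L)\le\varepsilon/4.$$

So the returned split has $\sqrt{S(A)}\ge\sqrt{S^*}-\varepsilon/2$, which implies that it is $\varepsilon$-accurate. The running time follows from Propositions 4.3 and 4.4 as before. ∎

## 7 Growing the whole tree

Deletions let a child inherit the structure of its parent. Let $\omega\ge0$ be the smallest score for which we are willing to split.

**Algorithm 2:** GROW$(D)$, constructs a tree.

1. Start a phase on $D$, and let the current node be the root.
2. Find the candidate $A$ with the largest priority. Discard the contents of its block.
3. If there is no candidate, or if $S(A)<\omega$, make the current node a leaf and stop.
4. Split the current node by $A$, and build the child for $A$ with GROW$(A)$.
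5. Delete the points of $A$, move to the other child, and go to step 2.

The set $A$ contains at least $\sigma$ points of the chain of the discarded block. So step 5 replaces that block before the next query.

For entropy, the deletions now depend on our own random choices, and Theorem 5.3 does not apply directly. The proof uses the fact that a block influences the tree only once, at the moment it is discarded.

**Theorem 7.1.** *Let $D$ have $n$ points and $\mathrm{nnz}$ nonzeros, with any number of features and classes. GROW returns a tree in which every split is $\varepsilon$-accurate for the points reaching it, in $\tilde O(\varepsilon^{-2}(n+\mathrm{nnz}))$ time. For Gini index this is deterministic. For entropy the time is expected, and the guarantee holds with probability at least $1-1/N$, where $N=\Theta(n+\mathrm{nnz})$.*

*Proof.* A recursive call receives at most a $0.62$ fraction of the current points. So a point takes part in $O(\log n)$ calls. A call makes only deletions and has $O(\log n)$ phases. By Proposition 4.4, in every execution $\sigma$ sums to $\tilde O(\mathrm{nnz})$ over all active blocks, and each block has $X=O(\sigma L)$.

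We compute $S(A)$ in $\tilde O(|A|)$ time by treating the labels absent from $A$ as one group. So the work outside the active blocks takes $\tilde O(n+\mathrm{nnz})$ time. Together with Proposition 4.3 and the proof of Theorem 6.1, this proves the claim for Gini index.

For entropy, number the active blocks in order of creation, and give each its own sequence of random bits. Fix $i$ and the bits of all other blocks. Consider the modified execution in which step 2 ignores block $i$. Its updates do not depend on the bits of block $i$. So Proposition 5.2 applies to this block, and its expected cost is $\tilde O(\varepsilon^{-2}\sigma)$.

The real and modified executions make the same updates until block $i$ is first chosen in step 2. The real execution then discards the block. Consequently, every estimate that block $i$ supplies in the real execution also occurs in the modified one. Its cost in the real execution is no larger, and its $\sigma$ is the same in both.

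Summing over $i$ bounds the expected time. A union bound over blocks, queries, keys and scales shows that (8) holds at every query with probability at least $1-1/N$. Accuracy then follows as in Theorem 5.3. ∎

**Corollary 7.2.** *Take $\omega=1$ in Theorem 7.1. Then every internal node achieves at least $1-\varepsilon$ times its best gain. A leaf reached by $n'$ points has no split with gain above $(1+\varepsilon)^2/n'$.*

*Proof.* At an internal node $S^*\ge1$, so $\sqrt{S^*}\le S^*$. At a leaf $S^*-\varepsilon\sqrt{S^*}<1$, so $\sqrt{S^*}<1+\varepsilon$. ∎

## 8 The cost of higher accuracy

In the *closest pair* problem we are given sets $U,V\subseteq\{0,1\}^k$ of $P$ vectors each, and an integer $0\le\ell<k$. We must decide whether some $u\in U$ and $v\in V$ agree in more than $\ell$ coordinates.

Orthogonal vectors is known to reduce to this problem [1]. For example, replace the bits 0 and 1 by 001 and 111 in $U$, and by 011 and 000 in $V$. The distance of a pair becomes $k+2\langle u,v\rangle$. The moderate-dimension orthogonal vectors conjecture [9] states that no algorithm runs in $P^{2-\xi}\mathrm{poly}(k)$ time for any $\xi>0$.

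The two reductions below are unconditional, and each holds for both criteria. The first concerns the *exact greedy tree*, which uses a split of maximum gain for as long as that gain is positive.

**Theorem 8.1.** *Suppose that the exact greedy tree can be built in $O(n^{2-\xi})$ time, with $0<\xi\le1$, when the features are binary and each point has at most one nonzero. Then closest pair can be solved in $O((Pk)^{2-\xi})$ time.*

*Proof.* Our features will have disjoint supports of equal size, and the labels within a support will be distinct. By (1) and (2), the best split is then the support $A$ with the smallest *cost* $\sum_{y\in A}\psi(c_y)$. Here $\psi(c)=c\ln c-(c-1)\ln(c-1)$ for entropy, and $\psi(c)=c$ for Gini index. Both functions are strictly increasing and concave. Let $\gamma=\psi(2)-\psi(1)$. On the branch where all tested features are zero, the tree repeatedly removes the cheapest support.

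By doubling every coordinate and replacing $\ell$ with $2\ell+1$, we may assume that all agreements are even and $\ell$ is odd. Let $r=4k+2$.

The *large* labels are the pairs $(i,b)\in\{1,\dots,k\}\times\{0,1\}$ and two further sets $E,E'$ of $\ell$ labels each. We also use disjoint sets $W_0,\dots,W_{2P}$ of $r$ labels each. A *private* label occurs in only one support. Write $[v]=\{(i,v_i):i\le k\}$, and let $\bar v$ be the complement of $v$. With $V=\{v^1,\dots,v^P\}$, the supports have the following labels.

- $T_{2j-1}$ has $[v^j]\cup E'\cup W_{2j-2}\cup W_{2j-1}$ and one private label of count 1.
- $T_{2j}$ has $[\bar v^j]\cup E\cup W_{2j-1}\cup W_{2j}$ and one private label of count 2.
- For $u\in U$, the support $A_u$ has $[u]\cup E'$, $r$ private labels of count 1, and $r+1$ private labels of count 2.

We add points with no nonzeros to obtain these counts and the following ones. Labels in $W_0$ have count 1, and labels in the other $W_j$ have count 2. With $B=3P$, the pairs $(i,b)$ have count $B$, labels in $E'$ have count $B+1$, and labels in $E$ have count $B-1$. There are $O(Pk)$ points in total.

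Removing $T_{2j-1}$ and $T_{2j}$ lowers the count of every large label by one. So the same pattern then holds with $B$ reduced by one.

Suppose that exactly $T_1,\dots,T_{i-1}$ have been removed. The labels of $W_{i-1}$ now have count 1. Ignoring large labels, every later $T_{i'}$ costs at least $(r-1)\gamma$ more than $T_i$. Each support has $k+\ell\le2k$ large labels, with counts between $B-1$ and $B+1$. By concavity, they change the comparison by at most $4k\gamma<(r-1)\gamma$. So $T_i$ is cheaper than every later $T_{i'}$.

If $i$ is odd, then $T_i$ is cheaper than every $A_u$ by $\gamma$. If $i=2j$, then

$$\mathrm{cost}(A_u)-\mathrm{cost}(T_{2j})=\big(\ell-\mathrm{agree}(u,v^j)\big)\big(\psi(B)-\psi(B-1)\big),$$

which is never zero. Hence some $A_u$ is among the first $2P$ removed supports if and only if some pair agrees in more than $\ell$ coordinates. ∎

**Theorem 8.2.** *Suppose that for all $\varepsilon\in[1/N,1]$, an $\varepsilon$-accurate split of a single numerical feature can be maintained in $\tilde O(\varepsilon^{-2+\xi})$ amortized time, with $0<\xi\le2$. Then closest pair can be solved in $\tilde O(k^5P^{2-\xi/2})$ time.*

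*Proof.* After complementing $V$, it suffices to find for each $v\in V$ a farthest vector in $U=\{u^1,\dots,u^P\}$. Let $B=2\kappa_2kP$ for a large integer constant $\kappa_2$. Insert $B$ points with each label $(i,b)$.

Choose nested sets $A_1\subset\dots\subset A_P$ as follows. The set $A_j$ has $B/2+j+1$ points with label $(i,b)$ if $u^j_i=b$, and $B/2+j$ points otherwise. Give each point a feature value equal to the number of these sets containing it. The sets $A_j$ are then the only nontrivial splits.

For a vector $v$, insert $k$ points with feature value 0 and labels $(i,v_i)$, ask for a split, and delete the points again. At the time of the query, $A_j$ has $\theta=(B+2j+1)/(2B+1)$. For both labels $y$ of coordinate $i$, the value $|a_y-\theta c_y|$ is $(1-\theta)/2$ if $u^j_i=v_i$, and $(1+\theta)/2$ otherwise. So

$$\sum_y(a_y-\theta c_y)^2=\tfrac k2(1-\theta)^2+2\theta\,\mathrm{dist}(u^j,v).$$

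By Taylor's theorem, $f(a,c,\theta)=(a-\theta c)^2/(2c\zeta(1-\zeta))$ for some $\zeta$ between $a/c$ and $\theta$. Both of these are $1/2+O(P/B)$. Hence

$$S(A_j)=\frac\rho B\Big(\frac k8+\mathrm{dist}(u^j,v)+O(kP/B)\Big),$$

where $\rho=2$ for entropy and $\rho=2/k$ for Gini index.

For large $\kappa_2$, the error term is below $1/4$ in absolute value. A vector that is not farthest then loses at least $\rho/(2B)$ in score, while $S^*\le2k\rho/B$. So an $\varepsilon$-accurate split identifies a farthest vector when $\varepsilon^{-2}=9kB/\rho=O(k^3P)$. We make $O(k^2P)$ updates in total, which gives the bound. ∎

## 9 Concluding remarks

We showed that splits with error at most $\varepsilon/\sqrt n$ can be maintained in time proportional to the sparsity of the data, up to a factor of $\tilde O(\varepsilon^{-2})$. This holds for numerical features and any number of classes. The same structure grows a whole tree of any depth in near-linear time, whereas the exact tree is at least as hard as closest pair.

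Our results are theoretical. We have not implemented the algorithms or tried to reduce the logarithmic factors. Our structure stores the data, so the question in [16] of reducing space is not addressed here. For entropy, the streaming guarantee assumes that the updates do not depend on earlier answers, and it would be useful to have a deterministic algorithm. Finally, Theorem 8.1 uses a number of classes that is linear in $n$. It is natural to ask how few classes already make the exact tree hard.
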